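# The Welfare Cost of Cost Causation in Energy Communities with Pooled Operating Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When operating envelopes limit each member's meter, dynamic net metering maximizes an energy community's welfare with bills that satisfy five cost-causation axioms. We determine how much of this result survives when the envelopes are pooled at the community's meter and the axioms still apply to whole bills. Let $N$ be the number of members, and let $r\in(1,\infty)$ be the factor by which congestion moves the efficient price above the retail rate or below the export rate. If the operator schedules members directly and their envelopes are equal, the worst-case attainable share of the pooling gain is exactly $1/r$. If the envelopes may differ, however slightly, that share lies between $r^{-N}/(2N-2)$ and $r^{2-N}$. We also study a single posted nonlinear tariff under import congestion, with equal envelopes, no member able to export, and marginal utilities at most $\kappa$ times the retail rate. The worst-case share is then $(c(\kappa)+o(1))/\ln N$ for an explicit constant $c(\kappa)$. Throughout, the operator knows all utility functions.

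## I. Introduction

Distribution system operators (DSOs) protect their networks with import and export limits called *operating envelopes* (OEs). Placing an OE on every meter wastes capacity, because one household may be curtailed while its neighbor's allowance sits idle. An *energy community* can avoid this waste if the DSO adds up the members' OEs and enforces only the total, at the point of common coupling (PCC). A member who gives up capacity must then be compensated through its bill.

For per-meter OEs, Alahmed, Cavraro, Bernstein, and Tong [1] extend Dynamic Net Energy Metering (D-NEM) [2]. They show that one uniform price maximizes welfare and satisfies a generalization of the *cost-causation principle* of [3]. They suggest that moving the OEs to the PCC may force discrimination between members, and they propose comparing the two placements.

The closest work to ours is their sequel [4], which maximizes welfare under a PCC envelope by adding member-specific fixed rewards to a uniform price. It imposes the equal-treatment, monotonicity, and sign axioms only on the volumetric part of the bill. The network-aware scheme of [5] restores uniform bills through an ex-post adjustment, but relies on members not anticipating it. Dynamic prices for capacity-limited communities are designed in [6], and [7] studies monetary compensation for unequal envelopes. These works do not bound the welfare that the axioms of [1] permit after pooling.

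We give such bounds, measured as a share of the welfare gain from pooling. With $r$ the congestion ratio defined in Section II, we prove the following.

- **Equal OEs, direct scheduling.** The worst-case share is exactly $1/r$, under import or export congestion (Theorem 1).
- **Unequal OEs, direct scheduling.** For fixed $r$, the worst-case share is $r^{-N+O(\log N)}$, even when the OEs are arbitrarily close to equal (Theorem 2).
- **Equal OEs, posted tariff.** Under import congestion, with bounded marginal utilities and no member able to export, the worst-case share is of order $1/\ln N$. We find the exact leading constant (Theorem 3).
- **Unequal OEs, posted tariff.** There may be no common tariff that satisfies the axioms at all (Proposition 1). This confirms the suggestion in [1].

The logarithm in Theorem 3 has the same origin as the $\Theta(\log N)$ loss in the money-burning problem of Hartline and Roughgarden [8], which was extended to divisible goods in [9]. Our example adapts the exponentially distributed values of [8], and our guarantee adapts the averaging over supply levels in [8], [9]. Those papers study randomized truthful mechanisms whose payments are lost. Our tariffs are deterministic, use known utilities, balance the budget exactly, and protect each member's outside option. Exact balance couples prices below the retail rate to prices above it, and this coupling determines the constant. The idea of mixing rationing with pricing so that nobody loses, even without refunds, appears in Daganzo [10].

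Section II gives the model. Sections III and IV treat direct scheduling and posted tariffs, Section V evaluates the examples, and Section VI concludes. Proofs are in the appendix.

## II. Pooled-Envelope Model and Benchmarks

### A. Members and Resources

Following [1], each member $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, has renewable output $b_i$ and a consumption vector $\mathbf d_i$ in a box $\mathcal D_i$. Its utility $U_i$ is additive, concave, nonnegative, nondecreasing, and continuously differentiable. We work with the utility of net consumption,
$$V_i(z):=\max\{U_i(\mathbf d):\mathbf d\in\mathcal D_i,\ \mathbf 1^\top\mathbf d-b_i=z\}.$$
This function is concave, nondecreasing, and Lipschitz on a compact interval $I_i$. The member's OE is $\mathcal Z_i=[\underline z_i,\overline z_i]\ni0$, and we assume $I_i\cap\mathcal Z_i\neq\emptyset$. Write $z_{\mathcal N}=\sum_i z_i$.

### B. Payments, Welfare, and Benchmarks

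The DSO charges $P^{\rm NEM}(z)=\max\{\pi^+z,\pi^-z\}$, where $\pi^+\ge\pi^->0$ are the retail and export rates. A member's standalone surplus and the community's welfare are
$$S_i^{\rm NEM}:=\max_{z\in I_i\cap\mathcal Z_i}\big(V_i(z)-P^{\rm NEM}(z)\big),\qquad W(\mathbf z):=\sum_iV_i(z_i)-P^{\rm NEM}(z_{\mathcal N}).$$

Let $W^{\rm M}$ be the maximum of $W$ under the per-meter constraints $z_i\in I_i\cap\mathcal Z_i$. This is the welfare achieved in [1]. After pooling, a schedule is *feasible* if
$$z_i\in I_i\ \text{ for all } i,\qquad \sum_i\underline z_i\le z_{\mathcal N}\le\sum_i\overline z_i .$$
Let $\mathbf z^*$ be an optimal feasible schedule and $W^*$ its welfare. We consider communities whose *pooling gain* $W^*-W^{\rm M}$ is positive.

### C. Cost Causation

**Definition 1** (Admissible outcome). A feasible schedule $\mathbf z$ with bills $(P_1,\dots,P_N)$ is *admissible* if it satisfies the five axioms of [1]:

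1. *Individual rationality:* $V_i(z_i)-P_i\ge S_i^{\rm NEM}$.
2. *Profit neutrality:* $\sum_iP_i=P^{\rm NEM}(z_{\mathcal N})$.
3. *Equal treatment:* $z_i=z_j$ implies $P_i=P_j$.
4. *Monotonicity:* $|z_i|\ge|z_j|$ and $z_iz_j\ge0$ imply $|P_i|\ge|P_j|$.
5. *Penalty and reward:* $z_i>0$ implies $P_i>0$, and $z_i<0$ implies $P_i<0$.

Axioms 3–5 hold whenever all bills are given by one nondecreasing, sign-preserving function of net consumption.

**Definition 2** (Attainable shares). The share attainable by *direct scheduling* is
$$\rho^{\rm D}:=\sup\frac{W(\mathbf z)-W^{\rm M}}{W^*-W^{\rm M}},$$
where the supremum is over admissible outcomes. The share $\rho^{\rm P}$ is the same supremum over admissible outcomes induced by a *posted tariff*. This means that, for one function $T:\mathbb R\to\mathbb R\cup\{+\infty\}$, each $z_i$ maximizes $V_i-T$ on $I_i$ and $P_i=T(z_i)$.

The tariff may depend on all utilities and renewables. It may include a common cap, and the operator may break ties.

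### D. Congestion

By Lagrangian duality, there is an *efficient price* $\lambda$ such that each $z_i^*$ maximizes $V_i(z)-\lambda z$ on $I_i$, and $z^*_{\mathcal N}$ maximizes $\lambda z-P^{\rm NEM}(z)$ on the pooled envelope. If $\lambda\in[\pi^-,\pi^+]$, posting $\lambda$ gives an admissible optimum. We study the two congested cases:

- *Import congestion:* $\lambda>\pi^+$, so $z^*_{\mathcal N}=\sum_i\overline z_i$. Put $r=\lambda/\pi^+$.
- *Export congestion:* $0<\lambda<\pi^-$, so $z^*_{\mathcal N}=\sum_i\underline z_i$. Put $r=\pi^-/\lambda$.

We call $r$ the *congestion ratio*. The OEs are *equal* if all members have the same nonzero limit on the congested side.

## III. Pooling under Direct Scheduling

### A. Equal Envelopes

**Theorem 1** (Equal OEs). *Fix $N\ge2$, $r>1$, and either direction of congestion. Every community with equal OEs and congestion ratio $r$ has $\rho^{\rm D}\ge1/r$. The infimum over these communities is exactly $1/r$.*

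*Proof:* Appendix C. ∎

The loss comes from Axiom 5. An importer can be compensated for releasing capacity only until its bill reaches zero.

### B. Unequal Envelopes

**Theorem 2** (Unequal OEs). *Fix $N\ge2$, $r>1$, and either direction of congestion.*

*(i) Every community with congestion ratio $r$ has*
$$\rho^{\rm D}\ge\frac{r^{-N}}{2(N-1)}.$$

*(ii) For every $\eta\in(0,1)$ and $s\in(1,r)$, some community with congestion ratio $r$ has*
$$\rho^{\rm D}\le s^{-(N-2)},$$
*although its smallest OE on the congested side is at least $1-\eta$ times its largest.*

*Proof:* Appendix D. ∎

Here the obstacle is Axiom 4. A discount for a member who releases import capacity must extend to members who consume slightly less, even if they release nothing. One inflexible member can thereby rule out trade sizes spanning a factor of almost $r$. Part (i) shows that, up to a factor linear in $N$, no configuration is worse than a geometric sequence of such members.

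The loss can also dominate total welfare.

**Corollary 1.** *For every $r>1$, there is a sequence of import-congested communities with ratio $r$ and nonnegative standalone surpluses in which the best admissible welfare is $o(W^*)$ as $N\to\infty$.*

*Proof:* Appendix D. ∎

## IV. Pooling under a Posted Tariff

In [1], members schedule themselves against a common payment rule. Once unequal OEs are pooled, such a rule need not exist.

**Proposition 1** (Discrimination is necessary). *For every $N\ge2$ and $r>1$, there are import-congested communities with ratio $r$ and arbitrarily close OEs in which no posted tariff induces an admissible outcome.*

*Proof:* Appendix E. ∎

We therefore turn to equal OEs. For $\kappa>1$, let $\mathcal C(N,\kappa)$ be the class of import-congested communities with equal OEs, marginal utilities at most $\kappa\pi^+$, and $I_i\subset[0,\infty)$ for all $i$. The last condition says that no member can export, as during an evening peak. Define
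$$\Lambda(\kappa):=\min_{-\frac1{\kappa-1}<\theta<1}\int_0^\kappa\frac{dq}{1+\theta(q-1)},\qquad c(\kappa):=\frac{\Lambda(\kappa)}{\kappa-1}.\tag{1}$$
The minimum exists because the integral diverges at both ends of the range of $\theta$. For example, $c(2)=2$ and $c(4)\approx1.07$.

**Theorem 3** (Posted tariffs). *For every fixed $\kappa>1$, as $N\to\infty$,*
$$\inf_{\mathcal C(N,\kappa)}\rho^{\rm P}=\frac{c(\kappa)+o(1)}{\ln N}.$$
*The guarantee is achieved by increasing-block tariffs with at most three blocks and a common cap.*

*Proof:* Appendices F and G. ∎

A price high enough to direct capacity to its best users collects a congestion rent. Axiom 2 requires the operator to return this rent, while Axiom 5 limits what a small consumer can receive. The rent must then be returned as cheap energy, which attracts low-value consumption. Direct scheduling avoids this effect and retains at least $1/\kappa$ on the same class.

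## V. Numerical Illustration

We evaluate the constructions using the on-peak rate of \$0.40/kWh and the 3 kW OEs of [1], with an efficient price of \$0.80/kWh. Thus $r=2$, and with equal OEs direct scheduling retains at least half of the pooling gain.

Now take the example of Theorem 2 with twelve members whose OEs lie between 2.7 and 3 kW. One member values energy at \$0.76/kWh and should release 300 W. In every admissible outcome it releases at most $300/1.8^{10}<1$ W, so less than 0.3% of the gain is realized.

In the example of Theorem 3 with $\kappa=2$ and vanishing critical loads, a posted tariff achieves at most a fraction $2/H_N$ of $W^*$, where $H_N=\sum_{j\le N}1/j$. This fraction is below one half from $N=31$ onward and is about $0.27$ at $N=1000$. These are worst-case communities, and typical ones may do much better.

## VI. Conclusion

The compatibility of welfare optimality and cost causation in [1] depends on where the OEs are imposed. After pooling, with $r$ fixed, direct scheduling guarantees a constant share of the gain when the OEs are equal and only an exponentially small share when they are not. On $\mathcal C(N,\kappa)$, a posted tariff guarantees a share of order $1/\ln N$. Some weakening of the axioms, such as the exemption of fixed rewards in [4], is therefore necessary for optimality.

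Two questions remain open. The bounds in Theorem 2 differ by a factor $2r^2(N-1)$. We also prove no posted-tariff guarantee when members can export, although the upper bound of Theorem 3 applies to any class containing $\mathcal C(N,\kappa)$.

## Appendix: Proofs and Auxiliary Results

### A. Normalization and a Reference Schedule

Scale money so that the rate on the congested side is $1$. Then $P^{\rm NEM}(z)\ge z$, with equality on that side, and $\lambda$ equals $r$ or $1/r$. When the OEs are equal, scale energy so that their size is $1$.

Let $y_i$ maximize $V_i(z)-z$ on $I_i$, subject only to member $i$'s limit on the congested side. Put
$$B_i:=V_i(y_i)-y_i,\qquad B:=\sum_iB_i,\qquad \varphi_i(z):=V_i(z)-\lambda z .$$
Call $i$ a *buyer* if $z_i^*$ violates that limit.

**Lemma 1.**

*(a) $B_i\ge S_i^{\rm NEM}$ and $B\ge W^{\rm M}$. Hence, for $t\in[0,1]$, any outcome with $W\ge tW^*+(1-t)B$ retains at least a share $t$ of the pooling gain.*

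*(b) For a buyer, $y_i$ equals its limit. For any other member, $z_i^*\le y_i$ under import congestion and $z_i^*\ge y_i$ under export congestion.*

*(c) Let $z_i=y_i+t_i(z_i^*-y_i)$ with $t_i\in[0,1]$. Any bill $P_i\le y_i+\lambda(z_i-y_i)$ leaves member $i$ a surplus of at least $B_i$. If also $z_{\mathcal N}=z^*_{\mathcal N}$ and all $t_i\ge t$, then $W(\mathbf z)\ge tW^*+(1-t)B$.*

*Proof.* Part (a) follows from $P^{\rm NEM}(z)\ge z$.

For (b), $V_i(z)-z=\varphi_i(z)+(\lambda-1)z$ is strictly increasing to the left of $z_i^*$ if $\lambda>1$. It is strictly decreasing to the right of $z_i^*$ if $\lambda<1$.

For (c), concavity gives
$$\varphi_i(z_i)\ge t_i\varphi_i(z_i^*)+(1-t_i)\varphi_i(y_i)\ge\varphi_i(y_i),$$
which rearranges to the first claim. For the second, sum over $i$ and use
$$W(\mathbf z)=\sum_i\varphi_i(z_i)+(\lambda-1)z^*_{\mathcal N},\qquad B\le\sum_i\varphi_i(y_i)+(\lambda-1)z^*_{\mathcal N}.$$
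The last inequality holds because $(\lambda-1)(z^*_{\mathcal N}-y_{\mathcal N})\ge0$. ∎

### B. A Family of Examples

Let $\varsigma=1$ for import congestion and $\varsigma=-1$ for export congestion. Fix $\eta>0$ and a number $v$ strictly between $1$ and $\lambda$. Up to additive constants in the utilities, the members are as follows.

- Member 1 has $V_1(z)=vz$ for $\varsigma z\in[1-\eta,1]$, and an OE of size $1$.
- Member 2 has $V_2(z)=\lambda z$ for $\varsigma z\in[1,1+2\eta]$, and an OE of size $1$.
- Each member $j\ge3$ is inflexible at $z_j=\varsigma e_j$, where $e_j>0$ is the size of its OE.

Each member is realized by one device with linear utility and a suitable $b_i$.

Both alone and under per-meter OEs, every member operates at its limit, so $W^{\rm M}=\sum_iS_i^{\rm NEM}$. The pooled optimum moves capacity $\eta$ from member 1 to member 2 at efficient price $\lambda$. The pooling gain is $|\lambda-v|\eta$.

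In an admissible outcome, let $u=1-\varsigma z_1\in[0,\eta]$ be the capacity that member 1 releases. Feasibility gives $\varsigma z_2-1\le u$. Together with Axiom 1 for member 1, this yields
$$W-W^{\rm M}\le|\lambda-v|\,u,\qquad P_1\le\varsigma(1-vu).\tag{2}$$
The retained share is thus at most $u/\eta$.

By Axioms 1 and 2, the members' gains over their standalone surpluses are nonnegative and sum to $W-W^{\rm M}$. In particular,
$$\varsigma e_j-P_j\le|\lambda-v|\,u\qquad(j\ge3).\tag{3}$$

### C. Proof of Theorem 1

*Upper bound.* Take $e_j=1$ in Appendix B.

For imports, take $\eta<1$. Then $z_1>0$, so Axiom 5 and (2) give $u<1/v$. Thus $\rho^{\rm D}\le1/(v\eta)$. Let $v\uparrow\lambda$ and $\eta\uparrow1$.

For exports, take $\eta=1/v$. Then $P_1\le0$ by (2), so $z_1\le0$ and $u\le1$. Thus $\rho^{\rm D}\le v$. Let $v\downarrow\lambda=1/r$.

*Guarantee.* Fix $t\in(0,1/r)$. We choose the fractions $t_i$ of Lemma 1(c). A non-buyer receives $t_i=1$ in the following cases, and $t_i=t$ otherwise:

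- under import congestion, if $z_i^*<0$;
- under export congestion, if $\omega_i:=y_i+\lambda(z_i^*-y_i)>0$.

All buyers receive a common fraction $t'\in[t,1]$. By Lemma 1(b), $\varsigma z_{\mathcal N}\le N$ at $t'=t$, and $\varsigma z_{\mathcal N}\ge N$ at $t'=1$. Choose $t'$ to give equality. By Lemma 1, this schedule retains a share $t$.

To construct the bills, put $\ell(z)=\lambda z-|\lambda-1|$ and, for $\epsilon>0$,
$$T(z)=\begin{cases}\ell(z),&z<0,\\ \max\{\epsilon z,\ell(z)\},&z\ge0.\end{cases}$$
This function is nondecreasing and sign-preserving. Since $\varsigma y_i\le1$, we have $\ell(z_i)\le y_i+\lambda(z_i-y_i)$. Axiom 1 therefore follows once we check that $\epsilon z_i\le y_i+\lambda(z_i-y_i)$ whenever $z_i\ge0$.

For imports, take $\epsilon=1-\lambda t$. A buyer has $\ell(z_i)\ge z_i$. A non-buyer with $z_i\ge0$ has $0\le z_i^*\le z_i\le y_i$, so
$$y_i+\lambda(z_i-y_i)=\epsilon y_i+\lambda tz_i^*\ge\epsilon z_i .$$

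For exports, buyers have $z_i<0$. Since $t<\lambda$, a non-buyer with $\omega_i\le0$ has either $z_i<0$ or $z_i=y_i=0$. For the remaining members, choose $\epsilon$ so small that $\epsilon z_i\le\omega_i$.

Finally, $\sum_iT(z_i)\ge\sum_i\ell(z_i)=\varsigma N$. Restore equality by scaling down the positive bills under import congestion, or by scaling up the negative bills under export congestion. This lowers bills and preserves their signs and order, so the outcome is admissible. Let $t\uparrow1/r$. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Part (ii).* Use Appendix B with $e_j=1-a_j$, where $0<a_j\le\eta<1$. All net consumptions and bills then have sign $\varsigma$.

For imports, choose $v=(\lambda+s)/2$ and $a_j=\eta s^{-(j-3)}$. If $u\le a_j$, then $z_j\le z_1$, so Axiom 4 gives $P_j\le P_1\le1-vu$. By (3),
$$vu-a_j\le(\lambda-v)u,\qquad\text{that is,}\qquad u\le a_j/s.\tag{4}$$
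Starting from $u\le\eta=a_3$ and applying (4) for $j=3,\dots,N$ gives $u\le\eta s^{-(N-2)}$.

For exports, choose $v\in(\lambda,1)$ with $2v-\lambda<1/s$, and let $a_j=\eta s^{-(j-2)}$. If $u\ge a_j$, then $|z_j|\ge|z_1|$, so $P_j\le P_1\le-1+vu$. Now (3) gives $a_j-vu\le(v-\lambda)u$, and hence $u>sa_j$. Thus $u$ avoids every interval $[a_j,sa_j]$, and again $u\le\eta s^{-(N-2)}$.

*Part (i).* The construction has three steps.

**Step 1: assign idle capacity.** Starting at $\mathbf y$, move only the buyers toward $\mathbf z^*$ until the total equals $z^*_{\mathcal N}$. Lemma 1(b) shows that this is possible. Call the result $\mathbf x$.

Since $(\lambda-1)(x_i-y_i)\ge0$, Lemma 1(c) gives $V_i(x_i)-x_i\ge B_i$. Hence $\mathbf x$ with bills $P_i=x_i$ is admissible, and $W(\mathbf x)\ge B$. If $\mathbf x=\mathbf z^*$, we are done.

**Step 2: select one trade.** Put $\delta_i=z_i^*-x_i$ and $g_i=\varphi_i(z_i^*)-\varphi_i(x_i)\ge0$. Then $\sum_i\delta_i=0$ and $\sum_ig_i=W^*-W(\mathbf x)$.

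Greedily matching negative entries with positive ones decomposes $\boldsymbol\delta$ into at most $N-1$ transfers. Give a transfer of size $\xi$ from $j$ to $k$ the weight $\xi(g_j/|\delta_j|+g_k/\delta_k)$. The weights sum to $\sum_ig_i$. Fix a transfer $(j,k,\xi)$ of largest weight.

For $u\ge0$, let $\mathbf x(u)$ be $\mathbf x$ with $u$ moved from coordinate $j$ to coordinate $k$. For $0<u\le\xi$, consider the schedule $\mathbf x(u)$ with bill vector $\mathbf x(\lambda u)$. It is profit neutral. Relative to Step 1, member $i$'s surplus changes by $\varphi_i(x_i(u))-\varphi_i(x_i)\ge0$, so it is individually rational. By concavity,
$$W(\mathbf x(u))-W(\mathbf x)\ge\frac u\xi\cdot\frac{W^*-W(\mathbf x)}{N-1}.\tag{5}$$

**Step 3: choose its size.** Append a constant coordinate $x_0=0$. Call $a>0$ a *crossing* if two coordinates of $\mathbf x(\cdot)$ that are not identically equal coincide at $a$. If the closed interval between $u$ and $\lambda u$ contains no crossing, then $\mathbf x(u)$ and $\mathbf x(\lambda u)$ have the same order, ties, and signs. Axioms 3–5 then hold. Each crossing therefore excludes an interval of values of $\ln u$ of length $\ln r$.

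Put $\Delta=x_j-x_k$. The crossings are the positive numbers among $\Delta/2$, $x_j-x_i$, and $x_i-x_k$, where $i$ ranges over the $N-1$ constant coordinates. If one $i$ gives two crossings, they sum to $\Delta$, so the larger lies in $[\Delta/2,\Delta]$.

All crossings in $[\Delta/2,\Delta]$ together exclude a length of at most $\ln(2r)$, and there are at most $N-1$ other crossings. The total excluded length is thus at most $\ln(2r^N)$. For every $0<\gamma<1/(2r^N)$, some $u\in[\gamma\xi,\xi]$ is not excluded. Inequality (5), the bound $W(\mathbf x)\ge B$, and Lemma 1(a) complete the proof. ∎

*Corollary 1.* Modify the import example as follows. Take $\eta=1/2$, give member 2 a zero OE and $I_2=[0,1]$, and give the inflexible members $V_j(z)=z$. The bounds of Appendix B still hold, with $W^{\rm M}=v-1$ and $W^*\ge(\lambda-1)/2$.

Fix any $v\in(1,\lambda)$ and an integer $m$ with $s:=v-(\lambda-v)/m>1$. Place at least $m$ inflexible members at each of the first $n=\lfloor(N-2)/m\rfloor$ levels $a=\eta,\eta/s,\eta/s^2,\dots$. If $u\le a$, summing the gains of $m$ members at that level gives $m(vu-a)\le(\lambda-v)u$, so $u\le a/s$. Hence $W\le v-1+(\lambda-v)\eta s^{-n}$. Let $N\to\infty$, and then $v\downarrow1$. ∎

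### E. Proof of Proposition 1

In the import example, take $\eta\in(0,1)$ and $e_j=1$. Set $I_1=I_2=[1-\eta,2]$ and reduce member 2's OE to $1-\eta$. We still have $W^{\rm M}=\sum_iS_i^{\rm NEM}$, efficient price $\lambda$, and pooling gain $(\lambda-v)\eta$.

Under a posted tariff, member 2 can copy member 1. Its surplus is therefore at least member 1's, which is at least $v-1$. Its gain over standing alone is then at least $(\lambda-1)\eta-(\lambda-v)$. For $v$ close to $\lambda$, this exceeds the whole pooling gain, contradicting Axioms 1 and 2. ∎

### F. Proof of Theorem 3: Upper Bound

Let $\theta$ attain the minimum in (1). Write $h(q)=1+\theta(q-1)$, $\Lambda=\Lambda(\kappa)$, and $\gamma=\Lambda/H_N$. Define $\kappa=v_1>\dots>v_N>v_{N+1}=0$ by
$$\int_{v_{k+1}}^{v_k}\frac{dq}{h(q)}=\frac\gamma k .$$
Member $k$ has $V_k(z)=v_kz$ on $[N^{-2},N]$ and a unit OE.

The optimum gives member 1 all capacity beyond the critical loads. Thus $\lambda=\kappa$ and $W^*=(\kappa-1)N-o(1)$. For large $N$,
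$$0\le W^{\rm M}\le\sum_kv_k\le\gamma N\max_{[0,\kappa]}h=o(N).$$

Consider an admissible posted outcome with surpluses $S_k$. We sum the constraints between adjacent types, as is standard in envy-free pricing [11]. Member $k+1$ can copy member $k$, so $S_k-S_{k+1}\le(v_k-v_{k+1})z_k$ for $k<N$. Axiom 5 gives $S_N\le v_Nz_N$. Hence
$$W=\sum_kS_k\le\sum_kk(v_k-v_{k+1})z_k .$$

Since $(\ln h)'=\theta/h$, we have $h\le e^{|\theta|\gamma}h(v_k)$ on $[v_{k+1},v_k]$. Therefore $k(v_k-v_{k+1})\le\gamma'h(v_k)$, where $\gamma'=\gamma e^{|\theta|\gamma}$. Using $W=\sum_k(v_k-1)z_k$, we obtain
$$W\le\gamma'\sum_k\big(1+\theta(v_k-1)\big)z_k\le\gamma'(N+\theta W).$$
As $\gamma'\to0$, this gives $W\le(\Lambda+o(1))N/\ln N$. Thus $\rho^{\rm P}\le(c(\kappa)+o(1))/\ln N$. ∎

### G. Proof of Theorem 3: Guarantee

Fix a community in $\mathcal C(N,\kappa)$. For $q\in(0,\kappa]$, let $D_i(q)$ be the largest maximizer of $V_i(z)-qz$ on $I_i$. It is nonincreasing and left-continuous in $q$. Import congestion gives $\sum_iD_i(1)\ge N$. Take $y_i=\min\{1,D_i(1)\}$, and let $\sigma=N-y_{\mathcal N}\in[0,N]$ be the idle capacity.

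Define
$$E_i(q)=\begin{cases}D_i(q),&q<1,\\ (D_i(q)-1)^+,&q\ge1,\end{cases}\qquad A_x(q)=\sum_i\min\{x,E_i(q)\},$$
$$X(q)=\sum_iE_i(q),\qquad Y(q)=\sum_i(1-D_i(q))^+ .$$
The function $A_x(q)$ is nonincreasing in $q$, and it is concave and nondecreasing in $x\ge0$. Also $Y\ge\sigma$ on $[1,\kappa]$ and $X(1)\ge\sigma$. Put
$$\mu=\sup\{q\in[1,\kappa]:X(q)\ge\sigma\}.$$

A *block tariff* is convex and piecewise linear on $[0,\bar x]$ for some cap $\bar x\ge1$. It has $T(0)=0$ and slopes in $(0,\kappa]$, and it is infinite elsewhere. It satisfies Axioms 3–5. If $T(1)\le1$, then $T(y_i)\le y_i$, so it also satisfies Axiom 1.

One best response to a block tariff is to buy, from each block of slope $t$, the part lying in $[0,D_i(t)]$. Up to a constant independent of $T$, member $i$'s surplus is the area of
$$\{(x,q):0<x\le\min\{\bar x,D_i(q)\},\ T'(x)<q\le\kappa\}.\tag{6}$$
To see this, extend $V_i$ from $\min I_i\le1$ down to $0$ with slope $\kappa$, and integrate $(V_i'-T')^+$. The tariff with slope $1$ and cap $1$ gives surplus $B_i$.

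Let $F\ge0$ be the supremum of $W-B$ over admissible outcomes induced by tariffs with at most three blocks. The next lemma shows that such tariffs capture a constant share of everything except the rent $\sigma(\mu-1)$ on idle capacity.

**Lemma 2.** $W^*-B\le\sigma(\mu-1)+22\kappa^2F$.

*Proof.* Put $w=1/(2\kappa)$. Fix $p\in[1,\kappa]$, $x\ge0$, and maximizers $d_i$ of $V_i(z)-pz$. Write $\hat d_i=\min\{1+x,d_i\}$. We claim that
$$\sum_i\max\{\hat d_i,1-w\}=N\quad\Longrightarrow\quad F\ge w\int_1^p(Y-\sigma)\,dq+\int_p^\kappa A_x\,dq.\tag{7}$$

Let $t=(1-pw)/(1-w)\in(0,1]$. For $k\in[1-w,1+x]$, let $T_k$ have slope $t$ on $[0,k]$ and slope $p$ on $[k,1+x]$. Then $T_k\le T_{1-w}$ and $T_{1-w}(1)=1$. A best response to $T_k$ is
$$z_i=\max\{\hat d_i,\min\{k,D_i(t)\}\},$$
which is continuous in $k$.

The upper block sells $Q(k)=\sum_i(\hat d_i-k)^+$, and the operator's profit is
$$(p-1)Q-(1-t)(z_{\mathcal N}-Q)=\frac{p-1}{1-w}\,(Q-wz_{\mathcal N}).$$
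At $k=1-w$ we have $Q=wN$ and $z_{\mathcal N}\le N$. At $k=1+x$ we have $Q=0$. Since $Q$ is nonincreasing, some $k$ gives $z_{\mathcal N}=Q(k)/w\le N$. That outcome is admissible, and its surpluses are at least those under $T_{1-w}$.

Under $T_{1-w}$, the parts of the regions (6) beyond consumption level $1$ have total area $\int_p^\kappa A_x$. The remaining part is the member's best surplus subject to $z\le1$. To bound it, take
$$z=(1-w)y_i+w\min\{1,D_i(p)\}.$$
Because $z\ge(1-w)y_i$ and $y_i\le1$,
$$T_{1-w}(z)=\max\{tz,\,1+p(z-1)\}\le y_i+p(z-y_i).$$
By concavity, $V_i(z)-T_{1-w}(z)-B_i$ is therefore at least
$$w\Big[\max_{z'\le1}\big(V_i(z')-pz'\big)-\big(V_i(y_i)-py_i\big)\Big]=w\int_1^p\big(y_i-\min\{1,D_i(q)\}\big)\,dq .$$
Summing over $i$ proves (7).

Now let $\bar p$ be the largest $p\in[1,\kappa]$ with $\sum_i\max\{D_i(p),1-w\}\ge N$. If we use the smallest maximizers at $\bar p$, this sum is at most $N$. Indeed, those maximizers equal $D_i(\bar p+)$ if $\bar p<\kappa$, and $\min I_i\le1$ if $\bar p=\kappa$. Intermediate maximizers thus give equality, and (7) applies at $\bar p$ with a nonbinding cap. Weak duality then gives
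$$\begin{aligned}W^*-B&\le\sum_i\max_{z\in I_i}\big(V_i(z)-\bar pz\big)+(\bar p-1)N-B\\&=\int_1^{\bar p}Y\,dq+\int_{\bar p}^\kappa X\,dq\ \le\ \sigma(\bar p-1)+2\kappa F.\end{aligned}$$

It remains to show that $\sigma(\bar p-\mu)\le20\kappa^2F$ when $\bar p>\mu$. For $p\in(\mu,\bar p)$ and $d_i=D_i(p)$, continuity gives an $x\ge0$ satisfying the hypothesis of (7). For this $x$,
$$A_x(p)=\sum_i\min\{w,(1-D_i(p))^+\}\ge wY(p)\ge w\sigma .$$
Hence $A_x(q)\ge w\sigma-(X(p)-X(q))$ for $q\ge p$.

Split $(\mu,\bar p)$ into $n=\lceil4\kappa\rceil\le5\kappa$ equal open intervals. Since $X$ is monotone and $0\le X<\sigma$ there, it varies by at most $\sigma/n\le w\sigma/2$ on one of them. Letting $p$ approach the left end of that interval in (7) gives
$$F\ge\frac{w\sigma}2\cdot\frac{\bar p-\mu}n\ge\frac{\sigma(\bar p-\mu)}{20\kappa^2}.\qquad∎$$

We next recover part of the rent. For $q\in(0,\mu)$ and $\beta\in(0,1)$, let $x(q,\beta)$ be the least $x$ with $A_x(q)=\beta\sigma$. It exists because $X(q)\ge\sigma$. It is nondecreasing in both arguments, and
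$$\beta\sigma/N\le x(q,\beta)\le\sigma.\tag{8}$$
For $a<1<p$, write $\alpha(a,p)=(p-1)/(p-a)$, so that $\alpha a+(1-\alpha)p=1$.

**Lemma 3** (Three-block tariff). *If $\sigma>0$, $0<a<1<p<\mu$, and $\alpha=\alpha(a,p)$, then*
$$F\ge\int_a^1A_{x(a,\alpha)}\,dq+\int_p^\kappa A_{x(p,1-\alpha)}\,dq .$$

*Proof.* Let $x_1=x(a,\alpha)$ and $x_2=\max\{1,x_1\}$. For each member,
$$(D_i(p)-x_2)^+\ge E_i(p)-\min\{x_1,D_i(a)\}.$$
The right-hand sides sum to at least $(1-\alpha)\sigma$. So there is $x_3>x_2$ with
$$\sum_i\big(\min\{x_3,D_i(p)\}-x_2\big)^+=(1-\alpha)\sigma .$$

Post slopes $a$, $1$, and $p$ on $[0,x_1]$, $[x_1,x_2]$, and $[x_2,x_3]$. The outer blocks sell $\alpha\sigma$ and $(1-\alpha)\sigma$, and the middle block sells at most $y_{\mathcal N}=N-\sigma$. The outcome is therefore feasible and profit neutral. Since $T(1)\le1$, it is admissible.

Each region (6) contains the region defining $B_i$. It also contains the points under the demand curve with $x\le x_1$ and $a<q<1$, and those with $1<x\le x_3$ and $q>p$. These three sets are disjoint, so
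$$W-B\ge\int_a^1A_{x_1}\,dq+\int_p^\kappa A_{x_3-1}\,dq .$$
Finally, $A_{x_3-1}(p)\ge(1-\alpha)\sigma$ implies $x_3-1\ge x(p,1-\alpha)$. ∎

**Lemma 4** (Averaging). *Let $f$ be positive and nondecreasing on $[a,b]$, with $a<b$, and let $L=\ln(f(b)/f(a))$. Then*
$$M:=\sup_{v\in[a,b]}\int_v^b\frac{f(v)}{f(q)}\,dq\ \ge\ \frac{b-a}{1+L}.$$

*Proof.* Note that $0<M\le b-a$. The function $\psi(v)=\int_v^bdq/f(q)$ satisfies $\psi\le M/f$ everywhere, and $1/f=-\psi'$ almost everywhere. Therefore
$$\frac M{f(b)}\le\psi(b-M)\le\psi(a)\,e^{-(b-M-a)/M}\le\frac M{f(a)}\,e^{1-(b-a)/M}.$$
Taking logarithms proves the claim. ∎

**Lemma 5** (Pairing prices). *For every $\epsilon>0$, there are pairwise disjoint, nondegenerate closed intervals $J_1,\dots,J_m\subset(0,1)$ and $J_1',\dots,J_m'\subset(1,\kappa)$, with positive levels $\beta_k$ and $\beta_k'$, such that $\beta_k\le\alpha$ and $\beta_k'\le1-\alpha$ on $J_k\times J_k'$, and*
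$$\sum_k\Big(\sqrt{\beta_k|J_k|}+\sqrt{\beta_k'|J_k'|}\Big)^2\ge\Lambda-\epsilon.\tag{9}$$

*Proof.* Take $h$ from Appendix F. The first-order condition in (1) is $\int_0^\kappa(q-1)h^{-2}\,dq=0$. Since $1=h-\theta(q-1)$, it follows that $\int_0^\kappa h^{-2}\,dq=\Lambda$.

Let $\Phi(v)=\int_1^v(q-1)h^{-2}\,dq$. The same condition gives $\Phi(0)=\Phi(\kappa)=:\Phi_0$. For $s\in(0,\Phi_0)$, let $a(s)<1<p(s)$ be the two solutions of $\Phi=s$. They are continuously differentiable, with
$$|a'|=\frac{h(a)^2}{1-a},\qquad p'=\frac{h(p)^2}{p-1}.$$

Put $R=\frac1{1-a}+\frac1{p-1}$. Then $\alpha R=\frac1{1-a}$ and $(1-\alpha)R=\frac1{p-1}$. Because $h$ is affine with $h(1)=1$,
$$\Big(\sqrt{\alpha|a'|}+\sqrt{(1-\alpha)p'}\Big)^2=R\,\big(\alpha h(a)+(1-\alpha)h(p)\big)^2=R .$$
A change of variables gives $\int_0^{\Phi_0}R\,ds=\int_0^\kappa h^{-2}\,dq=\Lambda$.

Choose a compact subinterval of $(0,\Phi_0)$ on which this integral exceeds $\Lambda-\epsilon/2$, and partition it. Let $J_k$ and $J_k'$ be the images of the $k$th cell under $a(\cdot)$ and $p(\cdot)$. Let the levels be the minima of $\alpha$ and $1-\alpha$ on $J_k\times J_k'$. By uniform continuity, the sum in (9) converges to the integral over the subinterval as the mesh tends to zero. Take a fine partition, and shrink the intervals slightly to make them disjoint. ∎

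*Completion of the proof.* Fix $\epsilon\in(0,\Lambda)$ and the intervals of Lemma 5. Let $\beta_0$ be the smallest level. Let $\delta>0$ be smaller than all distances between the intervals, and smaller than their distances to $1$ and $\kappa$. The numbers $m$, $\beta_0$, and $\delta$ depend only on $\kappa$ and $\epsilon$.

Put $\tau=(\mu-1)/(\kappa-1)$. We show that, for all $N$ above a threshold depending only on $\kappa$ and $\epsilon$,
$$F\cdot\big(2m+\ln(N/\beta_0)\big)\ge\sigma\tau(\Lambda-\epsilon).\tag{10}$$
This is immediate if $F\ge\beta_0\sigma\tau\delta$. Assume therefore that $F<\beta_0\sigma\tau\delta$, which implies $\sigma,\tau>0$.

Apply the map $q\mapsto1+\tau(q-1)$ to all the intervals. It preserves $\alpha$, multiplies lengths by $\tau$, and places the intervals inside $(0,\mu)$. For an image interval $[v_0,v_1]$ with level $\beta$, define its *range* as $[x(v_0,\beta),x(v_1,\beta)]$.

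These ranges are disjoint. To see this, put $x=x(v_1,\beta)$. Lemma 3 gives $F\ge\tau\delta\,A_x(v_1+\tau\delta)$. Hence $A_x(q)<\beta_0\sigma$ at every price $q$ in a later interval, so that interval's range lies above $x$.

Let $L_k$ and $L_k'$ be the logarithmic lengths of the ranges belonging to $J_k$ and $J_k'$. By disjointness and (8),
$$\sum_k(L_k+L_k')\le\ln(N/\beta_0).$$

For prices $v\le q$ in an image interval with level $\beta$, concavity of $A_x(q)$ in $x$ gives
$$A_{x(v,\beta)}(q)\ge\beta\sigma\,\frac{x(v,\beta)}{x(q,\beta)}.$$
Apply Lemma 4 separately on the images of $J_k$ and $J_k'$, and use the resulting prices in Lemma 3. With the Cauchy–Schwarz inequality, this yields
$$F\ge\sigma\tau\left(\frac{\beta_k|J_k|}{1+L_k}+\frac{\beta_k'|J_k'|}{1+L_k'}\right)\ge\sigma\tau\,\frac{\big(\sqrt{\beta_k|J_k|}+\sqrt{\beta_k'|J_k'|}\big)^2}{2+L_k+L_k'} .$$
Multiplying by the denominator and summing over $k$ proves (10).

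Combining (10) with Lemma 2 gives
$$W^*-B\le F\left(\frac{(\kappa-1)\big(2m+\ln(N/\beta_0)\big)}{\Lambda-\epsilon}+22\kappa^2\right),$$
uniformly over $\mathcal C(N,\kappa)$. By Lemma 1(a),
$$\liminf_{N\to\infty}\ \ln N\cdot\inf_{\mathcal C(N,\kappa)}\rho^{\rm P}\ge\frac{\Lambda-\epsilon}{\kappa-1}.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## References

[1] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "Operating-envelopes-aware decentralized welfare maximization for energy communities," *Proc. 59th Allerton Conference*, 2023. arXiv:2310.07157.

[2] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," *IEEE Trans. Energy Markets, Policy and Regulation*, 2024. arXiv:2306.13677.

[3] P. Chakraborty, E. Baeyens, P. P. Khargonekar, K. Poolla, and P. Varaiya, "Analysis of solar energy aggregation under various billing mechanisms," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

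[4] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "A decentralized market mechanism for energy communities under operating envelopes," arXiv:2402.17201, 2024.

[5] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "Network-aware and welfare-maximizing dynamic pricing for energy sharing," arXiv:2404.02458, 2024.

[6] B. Crowley, J. Kazempour, and L. Mitridati, "How can energy communities provide grid services? A dynamic pricing mechanism with budget balance, individual rationality, and fair allocation," arXiv:2309.05363, 2023.

[7] N. Rhodes and J. L. Mathieu, "Economic fairness of operating envelopes for distributed energy resource aggregations," arXiv:2611.39060, 2026.

[8] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," *Proc. ACM STOC*, 2008. arXiv:0804.2097.

[9] T. Ezra, D. Schoepflin, and A. Shaulker, "Optimal mechanisms for consumer surplus maximization," arXiv:2402.16972, 2024.

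[10] C. F. Daganzo, "A Pareto optimum congestion reduction scheme," *Transportation Research Part B*, vol. 29, no. 2, pp. 139–154, 1995.

[11] J. D. Hartline and Q. Yan, "Envy, truth, and profit," *Proc. ACM Conference on Electronic Commerce*, 2011.
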